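# How Many SVMs Make a Perceptron? The Cost of Reproducing Early Stopping for Convex Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping and weight decay both control the capacity of a classifier, but they do not return the same classifier. We study how much work is needed to obtain the weights of gradient descent itself, up to a relative error $\varepsilon$, when the cost is convex. We first show that on $L$ separable examples, the Margin Perceptron with a small enough learning rate is reproduced by a chain of $O(\varepsilon^{-1}\log(L/\varepsilon))$ Support Vector Machines (SVMs), each regularized toward the previous one. This number depends on neither the margin nor the dimension, and its order is optimal for such chains when $L\ge\varepsilon^{-2}$. We then show that momentum fast-forwards gradient descent on every smooth convex cost, for learning rates up to the inverse of the smoothness constant. For $r\ge40$, Nesterov's method with momentum $(k-r)/(k-1)$, started after $r$ plain steps, stays within a relative error $25/r$ of the gradient descent path, at all times and in any dimension. Thus $O(\sqrt{T/\varepsilon})$ gradients reproduce $T$ steps. Finally, we prove that for small $\varepsilon$ and $T\ge1/\varepsilon$, in high dimension, no randomized algorithm using values and gradients can improve this order for all smooth convex costs.

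## 1. Introduction

Two methods have long been used to control the capacity of a classifier. The first adds a weight decay to the cost, as in SVMs. The second runs gradient descent on the unregularized cost and stops it. Collobert and Bengio (2004) related the two through the margin: on separable data, a Perceptron trained without weight decay gets at least half of the SVM margin as its learning rate vanishes. Later work compared the weights themselves, for least squares (Ali et al., 2019), for strongly convex costs (Suggala et al., 2018), and asymptotically for the Cross-Entropy criterion (Soudry et al., 2018). For general smooth convex costs, the closest link we know is due to Wu et al. (2025), who show that one regularized solution approximates the early-stopped weights with relative error $1/\sqrt2$. Two questions remain. Can the solution of gradient descent be described by weight decay to any accuracy? And can it be obtained much faster than by running gradient descent? We answer both for convex costs, with matching lower bounds.

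After setting the framework, we prove in Section 3 one comparison theorem, which covers gradient descent, repeated weight decay and momentum. We deduce in Section 4 that on separable data, the Margin Perceptron with a small learning rate is a chain of $O(\varepsilon^{-1}\log(L/\varepsilon))$ SVMs, up to a relative error $\varepsilon$. Its output can therefore be approximated in time polynomial in the data size and in $1/\varepsilon$, even when it needs exponentially many updates. Section 5 shows that chains need $\Omega(\varepsilon^{-1}\log L)$ SVMs when $L\ge\varepsilon^{-2}$. In Section 6 we turn to smooth convex costs, and show that a simple momentum rule reproduces $T$ steps of gradient descent with $O(\sqrt{T/\varepsilon})$ gradients. Finally, Section 7 proves that for $T\ge1/\varepsilon$ this order is optimal among all randomized algorithms which query a smooth convex cost in high dimension.

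## 2. Framework

We consider examples $(x_l,y_l)\in\mathbb R^n\times\{-1,1\}$, $l=1,\dots,L$, with $\|x_l\|\le R$. As in Section 4 of Collobert and Bengio (2004), the decision function is $x\mapsto w\cdot x$, without bias. Writing $|z|_+=\max(0,z)$, the margin cost is

$$J(w)=\frac1L\sum_{l=1}^L|1-y_l\,w\cdot x_l|_+ . \tag{1}$$

The Margin Perceptron with learning rate $\lambda$ starts from $w=0$. In each epoch it visits every example once, in any order, and adds $\lambda y_lx_l$ to $w$ if $y_l\,w\cdot x_l\le1$. For separable classes, let $w^*$ be the shortest vector with $J(w^*)=0$, that is, the hard margin SVM. The number of updates is then at most

$$\|w^*\|^2\,(2/\lambda+R^2) \tag{2}$$

(Collobert & Bengio, 2004, equation 19).

For a closed proper convex function $\varphi$ and $s>0$, we define the *regularized step*

$$P_s(v)=\arg\min_w\ \varphi(w)+\frac1{2s}\|w-v\|^2 .$$

When $\varphi$ is the cost (1), this is an SVM with weight decay $1/s$ centered at $v$. In the variable $w-v$, it is an ordinary SVM in which example $l$ must reach the margin $1-y_l\,v\cdot x_l$. A *chain* is a sequence $u_k=P_{h_k}(u_{k-1})$, and its duration is $\sum_kh_k$.

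We will use three classical facts.

**(F1)** We have $u=P_s(v)$ if and only if $(v-u)/s\in\partial\varphi(u)$, and $P_s$ is 1-Lipschitz. From any point where $\varphi$ has a subgradient starts a unique Lipschitz curve with $-\dot w(t)\in\partial\varphi(w(t))$ for almost every $t$, called the *gradient flow*. The distance between two such curves never increases (Brezis, 1973).

**(F2)** If $u^*$ minimizes $\varphi$, the distance to $u^*$ never increases along a chain. After a duration $t$ from $u_0$, the cost is at most $\varphi(u^*)+\|u_0-u^*\|^2/(2t)$ (Güler, 1991).

**(F3)** If $J$ is convex with a $\Lambda$-Lipschitz gradient and $\lambda\le1/\Lambda$, there is a closed proper convex $\varphi$ such that $P_1(v)=v-\lambda\nabla J(v)$. Conversely, for any such $\varphi$, the function $v\mapsto\min_w\varphi(w)+\frac12\|w-v\|^2$ is convex, and its gradient $v-P_1(v)$ is 1-Lipschitz (Moreau, 1965; Bauschke & Combettes, 2010).

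We also need a way to compare a Lipschitz curve $z$ with the flow $w$ started at $z(0)$. Suppose that for almost every $t$ there is an affine function $\ell_t\le\varphi$ with gradient $-\dot z(t)$. Then

$$\frac{d}{dt}\,\frac12\|w-z\|^2\le\big[\varphi(z)-\varphi(w)\big]+\big[\ell_t(w)-\ell_t(z)\big]\le\varphi(z)-\ell_t(z),$$

so that

$$\|w(t)-z(t)\|^2\le2\int_0^t(\varphi-\ell_s)(z(s))\,ds . \tag{3}$$

This is the a posteriori argument of Nochetto et al. (2000).

## 3. A Comparison with the Gradient Flow

We now study a scheme which contains all the algorithms that we need. Take $u_0$, a subgradient $g_0\in\partial\varphi(u_0)$, and $p_0=g_0$. Given $0<s_k\le h_k$, set for $k=1,\dots,N$

$$v_k=u_{k-1}-(h_k-s_k)\,p_{k-1},\qquad u_k=P_{s_k}(v_k),\qquad p_k=\frac{u_{k-1}-u_k}{h_k}. \tag{4}$$

Let $z$ be the polygonal curve which goes from $u_{k-1}$ to $u_k$ in time $h_k$. The choice $s_k=h_k$ gives a chain, and $s_k<h_k$ adds momentum. We write $\theta_k=s_k/h_k$ and $m_k=h_k/\theta_k\ge h_k$. We assume that for some $0\le\eta\le1/20$ and all $1\le k<N$,

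$$h_{k+1}\le2h_k,\qquad m_{k+1}-m_k=\eta\,\frac{h_k+h_{k+1}}2 . \tag{5}$$

In particular, $0\le m_{k+1}-m_k\le\frac32\eta h_k\le\frac12h_k$.

By (F1), $g_k=(v_k-u_k)/s_k$ is a subgradient at $u_k$, and (4) gives $p_k=(1-\theta_k)p_{k-1}+\theta_kg_k$. We average the tangents $\ell_k(w)=\varphi(u_k)+g_k\cdot(w-u_k)$ in the same way, as in Nesterov's estimate sequences:

$$\bar\ell_0=\ell_0,\qquad\bar\ell_k=(1-\theta_k)\bar\ell_{k-1}+\theta_k\ell_k .$$

Then $\bar\ell_k\le\varphi$, and the gradient of $\bar\ell_k$ is $p_k$. Consider the nonnegative gaps

$$\begin{aligned}a_k&=(\varphi-\bar\ell_k)(u_{k-1}), & b_k&=(\varphi-\bar\ell_k)(u_k),\\ c_k&=(\varphi-\ell_k)(u_{k-1}), & d_k&=(\varphi-\bar\ell_{k-1})(u_k).\end{aligned}$$

They satisfy $b_0=0$ and

$$a_k=(1-\theta_k)b_{k-1}+\theta_kc_k,\qquad b_k=(1-\theta_k)d_k . \tag{6}$$

Since $\varphi-\bar\ell_k$ is convex, (3) shows that on the whole curve

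$$\|w(t)-z(t)\|^2\le E:=\sum_kh_k(a_k+b_k). \tag{7}$$

We first bound $E$ by the weighted decrease of the speed,

$$S:=\sum_km_k^2\big(\|p_{k-1}\|^2-\|p_k\|^2\big).$$

Expanding the definitions gives

$$\begin{aligned}d_k+c_k-b_{k-1}&=h_k(p_{k-1}-g_k)\cdot p_k=m_k(p_{k-1}-p_k)\cdot p_k\\&\le\frac{m_k}2\big(\|p_{k-1}\|^2-\|p_k\|^2\big).\end{aligned}$$

Moreover $m_kd_k=m_kb_k+h_kd_k\ge(m_k+h_k)b_k$. Multiplying the previous inequality by $2m_k$, summing, and using $m_{k+1}-m_k\le h_k/2$, we obtain

$$2m_Nb_N+\sum_kh_kb_k+2\sum_km_kc_k\le S . \tag{8}$$

By (5) and (6), $h_ka_k\le2h_{k-1}b_{k-1}+m_kc_k$, where the first term is absent for $k=1$. Hence $E\le3S$.

We now bound $S$. Put

$$A=m_1\|g_0\|,\qquad X=\|u_N-u_0\|,\qquad I=\sum_km_kh_k\|p_k\|^2 .$$

As $m_{k+1}^2-m_k^2\le4\eta\,m_kh_k$, summation by parts gives

$$S\le A^2+4\eta I . \tag{9}$$

With $f_k=\varphi(u_k)-\varphi(u_N)$, we have

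$$h_k\|p_k\|^2=\bar\ell_k(u_{k-1})-\bar\ell_k(u_k)=(f_{k-1}-f_k)+(b_k-a_k),$$

which splits $I$ into two sums. For the second sum, $m_ka_k\ge(m_k-h_k)b_{k-1}$ by (6). Using (5) and (8),

$$\sum_km_k(b_k-a_k)\le m_Nb_N+\sum_{k<N}h_{k+1}b_k\le2S .$$

For the first sum, the equality in (5) and $f_N=0$ give

$$\sum_km_k(f_{k-1}-f_k)=\Big(m_1-\frac{\eta h_1}2\Big)f_0+\frac\eta2\sum_kh_k(f_{k-1}+f_k).$$

Here $f_0\le\|g_0\|X$. Moreover $\varphi(u_N)\ge\bar\ell_k(u_N)$, so

$$h_k(f_{k-1}+f_k)\le h_k(a_k+b_k)+\|u_{k-1}-u_N\|^2-\|u_k-u_N\|^2 .$$

Altogether, $I\le AX+\frac\eta2(X^2+3S)+2S$. We substitute this in (9). The coefficient of $S$ on the right is $8\eta+6\eta^2\le1/2$, so $S\le2(A+2\eta X)^2$. With (7) and $E\le3S$, this proves the following theorem.

**Theorem 1** *Let $\varphi$ be closed, proper and convex, and let the scheme (4) satisfy (5) with $0\le\eta\le1/20$. Let $w$ be the gradient flow from $u_0$. Then, for all $t\le h_1+\dots+h_N$,*

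$$\|z(t)-w(t)\|\le3\,m_1\|g_0\|+5\eta\,\|u_N-u_0\| .$$

The bound involves neither the dimension nor the smoothness of $\varphi$, and time enters only through the distance traveled. For chains, first order error estimates are due to Rulla (1996) and Nochetto et al. (2000), and the first half of our proof reduces to theirs. What we add is the treatment of momentum, and the bound on $S$, which lets the steps grow without limit.

## 4. The Perceptron as a Chain of SVMs

We first apply Theorem 1 with $s_k=h_k=m_k$. Condition (5) then holds for a geometric sequence with ratio $q=(2+\eta)/(2-\eta)\ge e^\eta$. This gives Algorithm 1, whose schedule is that of iterated Tikhonov regularization (Hanke & Groetsch, 1998).

**Algorithm 1** Chain of SVMs, with parameters $t>0$, $0<\eta\le1/20$ and $N\ge1$

```
q ← (2+η)/(2−η),   h₀ ← t/(q + q² + … + q^N),   u₋₁ ← 0
for k = 0, …, N do
    u_k ← minimizer of  J(w) + ‖w − u_{k−1}‖² / (2 q^k h₀)
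end for
return u_N
```

Let $J$ be any finite convex cost with $J\ge0$ and $J(0)\le1$, such as (1), and let $w(t)$ be its flow from $0$. The vector $g_0=-u_0/h_0$ is a subgradient at $u_0$. Therefore

$$\|u_0\|^2\le h_0\,(J(0)-J(u_0))\le h_0\le te^{-\eta N}.$$

Theorem 1 compares $u_N$ with the flow from $u_0$ at time $t$, with $m_1\|g_0\|=q\|u_0\|$. By (F1), that flow is within $\|u_0\|$ of $w(t)$. Since $1+3q+5\eta\le5$, we get

$$\|u_N-w(t)\|\le5\sqrt t\,e^{-\eta N/2}+5\eta\|u_N\| . \tag{10}$$

It remains to compare the Margin Perceptron with the flow of (1). Let $z$ interpolate its weights linearly between the ends of the epochs, each epoch lasting a time $\lambda L$. In a given epoch, let $\chi_l\in\{0,1\}$ indicate whether example $l$ causes an update. The affine function

$$\ell(w)=\frac1L\sum_l\chi_l\,(1-y_l\,w\cdot x_l)$$

lies below $J$ and has gradient $-\dot z$. The gap $|1-y_lw\cdot x_l|_+-\chi_l(1-y_lw\cdot x_l)$ is $R$-Lipschitz in $w$. It vanishes at the weights used when $l$ is visited, and these are within $\lambda LR$ of $z$ during the whole epoch. Hence $(J-\ell)(z)\le\lambda LR^2$, and (3) gives

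$$\|z(t)-w(t)\|^2\le2\lambda LR^2\,t . \tag{11}$$

Suppose now that the classes are separable and that $\lambda R^2\le1$. By (2), the Perceptron has stopped at time $L\|w^*\|^2(2+\lambda R^2)$, and the gap is zero afterward. Thus

$$\|z(t)-w(t)\|\le3LR\sqrt\lambda\,\|w^*\|\quad\text{for all }t. \tag{12}$$

Letting $\lambda\to0$ shows that the flow is constant from time $2L\|w^*\|^2$ on. Its final value $w(\infty)$ is the limit of the Perceptron's output, whatever the order of the examples. Finally, $\|u_N\|\le2\|w^*\|$ by (F2). Combining (10), (11) and (12) proves the next theorem.

**Theorem 2** *Let $u_N$ be the output of Algorithm 1 for the cost (1).*

*(a) For any training set, the weights $\hat w$ of the Margin Perceptron stopped after a whole number $t/(\lambda L)$ of epochs satisfy*

$$\|u_N-\hat w\|\le5\eta\|u_N\|+\big(5e^{-\eta N/2}+R\sqrt{2\lambda L}\big)\sqrt t .$$

*(b) If the classes are separable and $\lambda R^2\le1$, take $t=2L\|w^*\|^2$ and $N=\lceil\eta^{-1}\log(2L/\eta^2)\rceil$. Then the final weights $\hat w$ of the Margin Perceptron satisfy*

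$$\|u_N-\hat w\|\le\big(15\eta+3LR\sqrt\lambda\big)\|w^*\| .$$

Since $\|\hat w\|\ge\|w^*\|$, the error in (b) is relative. Thus $O(\varepsilon^{-1}\log(L/\varepsilon))$ SVMs give the Perceptron within a relative error $\varepsilon$, as soon as $\lambda\le(\varepsilon/6LR)^2$. The margin does not appear in this count. Only inner products are used, so the result also holds with kernels.

For rational data, $w^*$ and every step of Algorithm 1 solve convex quadratic programs, which takes polynomial time (Kozlov et al., 1979). We may round each $u_k$, because rounding errors at most add up by (F1). The total time in (b) is therefore polynomial in the size of the data and in $1/\varepsilon$. The Perceptron itself needs at least $\|w^*\|/(\lambda R)$ updates, which can be exponential in that size. Note that we only approximate the weights, and only for small $\lambda$. At a fixed learning rate, the exact iterates of online gradient descent on the hinge loss can encode polynomial space computations (Chatziafratis et al., 2019).

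## 5. A Lower Bound for Chains of SVMs

We now show that no choice of the weight decays does much better, even with full knowledge of the data. The idea is that a chain cannot record when an example stops being violated, unless one of its steps ends near that time.

Let $\nu\ge1$ be an integer, $K=16(\nu+2)$ and $c_k=1+k/K$. On weights $(\tau,\xi_1,\dots,\xi_K)$, consider

$$J_0=4\,\Big|1-\frac\tau4\Big|_++\frac1K\sum_{k=1}^K\Big|1-\frac{\tau+\sqrt K\,\xi_k/4}{c_k}\Big|_+ .$$

Up to a constant factor, this is the cost (1) of $5K$ positive examples, of which $4K$ are identical. Its hard margin SVM is $\tau=4$, $\xi=0$. We write $\xi_k=z_k/(4\sqrt K\,c_k)$, so that example $k$ is violated exactly when $\tau+z_k/(16c_k)<c_k$.

Along the flow, $1\le\dot\tau\le2$ until $\tau=4$, and $\dot z_k=1$ while example $k$ is violated. The final value of $z_k$ is therefore the time $f_k$ at which $\tau(f_k)+f_k/(16c_k)=c_k$. These times increase with $k$ and lie in $[1/3,2]$. Subtracting two consecutive equations gives $f_{k+1}-f_k\ge1/(3K)$.

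Now take any chain from $0$, with *nodes* $t_0=0$ and $t_j=h_1+\dots+h_j$. Suppose that at most $\nu$ nodes lie in $[1/3,2]$. By (F1), step $j$ increases $z_k$ by an amount in $[0,h_j]$. This amount is $h_j$ if example $k$ is violated at the end of the step, and $0$ if it is strictly satisfied. Likewise $\tau$ never decreases, its value after step $j$ satisfies $\tau_j\le2t_j$, and $\tau_j\ge t_j$ as long as $\tau_j<4$.

Once example $k$ is satisfied, $z_k$ no longer moves. The final $z_k$ is thus a node, unless the first step $j$ which satisfies the example does so with equality. We call such an index $k$ *exceptional*. In that case

$$c_k^2-\tau_jc_k=z_k/16,\qquad t_{j-1}\le z_k\le t_j .$$

This forces $\tau_j\le c_k\le2$ and $t_j\in[1/3,2]$. The function $c\mapsto c^2-\tau_jc$ has slope at least $1$ for $c\ge\max(1,\tau_j)$, so step $j$ accounts for at most $Kh_j/16+1$ exceptional indices. There are at most $K/8+\nu$ of them in total.

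Put $\delta=1/(24(\nu+2))$. To count the $f_k$ within $\delta$ of a node, it suffices to consider the nodes in $[1/3,2]$ and the nearest one on each side. There are at most $(\nu+2)(6K\delta+1)=K/4+\nu+2$ such $f_k$. Hence at least $K/2$ indices are neither exceptional nor of this kind, and they satisfy $|z_k-f_k|\ge\delta$. The end of the chain is therefore at a distance at least

$$\sqrt{\frac K2}\cdot\frac{\delta}{8\sqrt K}\ge\frac1{288(\nu+2)} \tag{13}$$

from the limit of the flow.

We finally take $M$ copies of this problem on disjoint coordinates, and repeat the examples of copy $i$ a number $8^{M-1-i}$ of times, for $0\le i<M$. There are at most $K8^M$ examples, and $\|w^*\|=4\sqrt M$. After a change of the unit of time, the cost is the sum over the copies of $8^{-i}J_0$. Copy $i$ thus needs nodes in the interval $8^i[1/3,2]$, and these intervals are disjoint. If a chain has at most $\nu M/2$ steps, then (13) applies to at least half of the copies, and the error is at least $\|w^*\|/(1630(\nu+2))$. Choosing $\nu=\lfloor1/(2000\varepsilon)\rfloor-2$ and $M=\lfloor\log_8(L/K)\rfloor$ proves the following.

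**Theorem 3** *There is a constant $c>0$ with the following property. For $0<\varepsilon\le10^{-4}$ and $L\ge\varepsilon^{-2}$, there is a separable set of at most $L$ examples on which every chain of SVMs from $0$ that ends within $\varepsilon\|w^*\|$ of $w(\infty)$ has at least $c\,\varepsilon^{-1}\log L$ steps.*

In this range, and in the limit of small learning rates, the worst case number of SVMs which make a Perceptron is thus $\Theta(\varepsilon^{-1}\log L)$.

## 6. Extension to Smooth Criteria

We now let $J$ be any convex cost with a $\Lambda$-Lipschitz gradient. The main example is the Cross-Entropy criterion $\frac1L\sum_l\log(1+e^{-y_lw\cdot x_l})$, for which we can take $\Lambda=R^2/4$. We do not assume that $J$ has a minimizer. Gradient descent is

$$w_0=0,\qquad w_j=w_{j-1}-\lambda\nabla J(w_{j-1}),\qquad\lambda\le1/\Lambda,$$

and we want to obtain $w_T$ with far fewer than $T$ gradients. Consider Algorithm 2. After $r$ plain steps, it is the method of Nesterov (1983), in the form with a friction parameter studied by Chambolle and Dossal (2015) and Su et al. (2016).

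**Algorithm 2** Fast-forwarded gradient descent, with an integer parameter $r\ge40$

```
u₋₁ ← 0,   u₀ ← 0
for k = 1, 2, … do
    β ← 0 if k ≤ r,  and  β ← (k − r)/(k − 1) otherwise
    v ← u_{k−1} + β (u_{k−1} − u_{k−2})
    u_k ← v − λ ∇J(v)
end for
```

Take $\varphi$ as in (F3), so that a gradient step on $J$ is the step $P_1$ on $\varphi$. We will compare both algorithms with the flow of $\varphi$.

We start with an inequality for gradient descent. The vectors $g_i=w_{i-1}-w_i\in\partial\varphi(w_i)$ have nonincreasing norms, because $P_1$ is 1-Lipschitz. Also $\varphi(w_{i-1})-\varphi(w_i)\ge\|g_i\|^2$ for $i\ge2$. For $1\le i\le j\le T$, it follows that

$$\begin{aligned}2(j-i)\|g_j\|^2&\le2\big(\varphi(w_i)-\varphi(w_T)\big)\le2g_i\cdot(w_i-w_T)\\&=\|w_{i-1}-w_T\|^2-\|w_i-w_T\|^2-\|g_i\|^2 .\end{aligned}$$

Summing over $i\le j$, and writing $W=\|w_T\|$, we get

$$\|w_j-w_T\|^2+j^2\|g_j\|^2\le W^2\qquad(1\le j\le T). \tag{14}$$

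Both algorithms reach the same point $u_r=w_r$, where $g_r$ is a subgradient. From there, gradient descent is the scheme (4) with $s_k=h_k=1$ and $\eta=0$. Algorithm 2 is the scheme (4) with $s_k=1$ and $h_k=k/r$ for $k>r$, since

$$\frac{h_k-1}{h_{k-1}}=\frac{k-r}{k-1}.$$

Here $m_k=k^2/r^2$, so (5) holds with $\eta=2/r$. If both algorithms leave $w_r$ at time $r$, then Algorithm 2 reaches $u_k$ at time

$$T_k=r+\sum_{j=r+1}^k\frac jr=\frac{r-1}2+\frac{k(k+1)}{2r}. \tag{15}$$

Fix $k\ge r$ and an integer $T$ with $T_k\le T<T_{k+1}$, and let $\Delta=\|u_k-w_T\|$. By (14), $\|g_r\|\le W/r$ and $\|u_k-w_r\|\le\Delta+W$. We bound $\Delta$ by the sum of three distances.

1. By Theorem 1, $u_k$ is within $3(1+1/r)^2\,W/r+10(\Delta+W)/r$ of the flow at time $T_k$.
2. By Theorem 1 with $\eta=0$, the flow at time $T_k$ is within $3W/r$ of the interpolated gradient descent path at the same time.
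3. By (14), this path has speed at most $W/T_k$ between times $T_k$ and $T$. It thus moves by at most $(k+1)W/(rT_k)\le2W/r$.

For $r\ge40$, the sum is at most $18.2\,W/r+\Delta/4$. This proves the following theorem.

**Theorem 4** *Let $J$ be convex with a $\Lambda$-Lipschitz gradient, let $\lambda\le1/\Lambda$ and $r\ge40$. For every $k\ge r$ and every integer $T$ with $T_k\le T<T_{k+1}$, the iterates of Algorithm 2 and of gradient descent satisfy*

$$\|u_k-w_T\|\le\frac{25}r\,\|w_T\|,\qquad\text{and}\qquad k\le\sqrt{2rT}.$$

*In particular, for $0<\varepsilon\le1/2$, the weights $w_T$ can be obtained within a relative error $\varepsilon$ from $O(\min\{T,\sqrt{T/\varepsilon}\})$ gradients.*

For the last statement, take $r=\lceil25/\varepsilon\rceil$, and simply run gradient descent if $T<r$.

Thus, momentum with enough friction follows the whole gradient descent path at a quadratically faster pace. When there are many minimizers, it ends up near the one chosen by gradient descent. The closest result we know is that of Adly and Attouch (2024). They show that the differential equation of Su et al. (2016), suitably rescaled in time, approaches the gradient flow when the friction grows. Theorem 4 concerns the discrete algorithms at full learning rate, and gives an explicit error which is uniform over all times and all smooth convex costs. Note that an argument by stability would meet a real obstacle, since Nesterov's method can amplify perturbations exponentially (Attia & Koren, 2021).

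## 7. A Lower Bound for All Algorithms

For quadratic costs, Chebyshev polynomials reproduce $w_T$ with $O(\sqrt{T\log(T/\varepsilon)})$ gradients (see Sachdeva & Vishnoi, 2014). As quadratics are the worst case for smooth convex minimization, one could expect the same dependence on $\varepsilon$ in general. We show that this is false, and that Theorem 4 is optimal.

A *gradient query* at $v$ returns the value and the gradient of the cost. A *solver query* $(v,s)$ returns $P_s(v)$ and the cost at this point. Algorithms may be adaptive and randomized, and may query and output any point.

Our cost hides random directions in a maximum of affine functions, following Nemirovski and Yudin (1983), Guzmán and Nemirovski (2015) and Woodworth and Srebro (2016). The new element is a set of clocks. They make gradient descent solve many short hidden problems one after the other, while a query can see at most two of them. The notations of this section are independent of the previous ones.

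**The cost.** Take integers $K\ge2$ and $m,M\ge1$, and set

$$H=16m^2,\qquad B=KH,\qquad\sigma^2=\frac H{12Km},\qquad\Gamma=9\sqrt M\,B .$$

For $0\le k\le K$, define

$$A_k(\tau)=4B-2\tau+\frac1K\sum_{l=1}^k(\tau-lH),\qquad A=\max_kA_k .$$

The slopes lie in $[-2,-1]$, and $4B-2\tau\le A(\tau)\le4B-\tau$ for $\tau\ge0$. Since $A_k-A_{k-1}=(\tau-kH)/K$, two properties hold for $1\le k<K$.

- On the *core* $[kH+H/4,\ kH+3H/4]$, we have $A_k\ge A_l+H/(4K)$ for all $l\ne k$.
- Outside $I_k=[kH-H/4,\ kH+5H/4]$, we have $A_k<A-H/(4K)$.

The vector $w$ consists of clocks $\tau_0,\dots,\tau_{M-1}$, and of a block $z_\pi\in\mathbb R^d$ for each triple $\pi=(j,k,i)$ with $0\le j<M$, $1\le k<K$ and $1\le i\le m$. Let the $e_\pi$ be independent uniform unit vectors in $\mathbb R^d$. We define $\varphi(w)$ as the maximum of $0$ and of the following pieces:

$$\begin{aligned}&\text{plain pieces:}&&4^{-j}A_k(\tau_j)\qquad(0\le j<M,\ 0\le k\le K),\\&\text{hidden pieces:}&&4^{-j}\big(A_k(\tau_j)+2\sigma^2i-\sigma\,e_\pi\cdot z_\pi\big),\\&\text{a barrier:}&&2(2+\sigma)(\|w\|-\Gamma).\end{aligned}$$

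A piece is *active* where it equals $\varphi$. The affine pieces are $(2+\sigma)$-Lipschitz, and are at most $5B$ at the origin. Because of the barrier, they can only be active where $\|w\|\le3\Gamma$.

Let $u^*$ be the point with all $\tau_j=4B$ and $z_\pi=2\sigma i\,e_\pi$. Then $\varphi(u^*)=0$ and $\|u^*\|\le D:=\sqrt{17M}\,B$.

**Where the descent goes.** Consider a chain for $\varphi$ from $0$, with steps at most $1$ and duration at least $9M4^{M-1}B$. We claim that it ends with

$$z_\pi=2\sigma i\,e_\pi\quad\text{for every }\pi=(j,k,i). \tag{16}$$

By (F2), the chain stays in the ball of radius $2D<\Gamma$, where the barrier is inactive. Its final cost is at most $4^{1-M}B$, so every clock ends at or beyond $3B/2$, after all the cores.

By (F1), each step is a combination of the negative gradients of the pieces active at its endpoint. We may therefore assign weights $\omega\ge0$ to these pieces, with sum at most $1$, such that each plain or hidden piece advances its clock by an amount in $[\omega,2\omega]$, and each hidden piece adds $\sigma\omega e_\pi$ to its block. Thus $z_\pi=\xi_\pi e_\pi$ with $\xi_\pi$ nondecreasing. An active hidden piece is at least as large as the corresponding plain piece, so $\xi_\pi\le2\sigma i$ at all times.

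Fix $j$ and $k$, and consider the steps which end with $\tau_j$ in the $k$-th core. Since $2\sigma^2m<H/(4K)$, the only pieces of clock $j$ which can be active there have index $k$. These steps advance $\tau_j$ by at least $H/2-2$. They therefore give these pieces a total weight of at least $4m^2-1$. The hidden ones can receive at most $\sum_i2i=m(m+1)<4m^2-1$. Hence the plain piece is active at one of these endpoints, which forces $\xi_{(j,k,i)}\ge2\sigma i$ for all $i$. This proves (16).

By Theorem 1 with $\eta=0$ and steps tending to zero, (16) also holds for the gradient flow after the same duration.

**What one query reveals.** Consider a solver query $(v,s)$ to $\varphi$, and assume that $s=1$ or $m=1$. Let $\alpha=\sigma/(12\Gamma)\le1$. We say that $\pi$ is *missed* by $v$ if

$$|e_\pi\cdot v_\pi|\le\alpha\,\|v_\pi^\perp\|,$$

where $v_\pi$ is the corresponding block of $v$, and $v_\pi^\perp$ is its component orthogonal to $e_\pi$. We claim that at most two missed pieces are active at $w=P_s(v)$.

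Let $\pi=(j,k,i)$ be missed and active. The optimality condition in its block reads

$$(1+\kappa)z_\pi=v_\pi+\gamma\,e_\pi,$$

where $\kappa\ge0$ comes from the barrier and $0\le\gamma\le s\sigma$. As $\|w\|\le3\Gamma$, we have $\|v_\pi^\perp\|/(1+\kappa)\le3\Gamma$. Therefore

$$-\sigma/4\le e_\pi\cdot z_\pi\le\sigma/4+s\sigma . \tag{17}$$

The left inequality and $2\sigma^2m+\sigma^2/4<H/(4K)$ give

$$A(\tau_j)\le4^j\varphi(w)<A_k(\tau_j)+H/(4K).$$

So $\tau_j\in I_k$, and the bounds on $A$ then give $B<4^j\varphi(w)\le4B$. This last condition determines $j$. The clock $\tau_j$ lies in at most two intervals $I_k$, which leaves two values of $k$.

If $m=1$, the claim follows. If $s=1$, two active pieces with the same $j$ and $k$ would have values of $e_\pi\cdot z_\pi$ differing by at least $2\sigma$. By (17), they cannot both be missed. The claim follows again.

**What all the queries reveal.** Suppose that an algorithm makes $Q\le MKm/16$ such queries. We treat its output as query number $Q+1$. Call *pattern* a sequence $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_Q$ of sets of hidden pieces, each adding at most two pieces to the previous one. There are at most $(MKm+1)^{2Q}$ patterns.

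For each pattern, consider the simulated run in which query $q$ is answered after deleting from $\varphi$ the hidden pieces outside $Z_q$. In this run, query $q$ is independent of $e_\pi$ for every $\pi\notin Z_{q-1}$. By concentration on the sphere, it fails to miss such a $\pi$ with probability at most $2e^{-d\alpha^2/4}$. We take a union bound over patterns, queries and pieces. For some $d$ polynomial in $M$, $K$ and $m$, there is no such failure with probability at least $9/10$.

On this event, the real run coincides with a simulated one. Indeed, suppose that it does so before query $q$. At most two pieces outside $Z_{q-1}$ are active at the true answer, and we add them to form $Z_q$. Deleting pieces which are inactive at that point changes neither the answer nor its cost.

The output thus misses all but at most $2Q$ hidden pieces. Among the missed ones, at least $MKm/8$ have $i\ge m/2$. Since $\alpha\le1$, a block which misses $\pi$ is at a squared distance at least $(2\sigma i)^2/2$ from $2\sigma i\,e_\pi$. The distance from the output to any point satisfying (16) is therefore at least

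$$\sqrt{\frac{MKm}8\cdot\frac{\sigma^2m^2}2}=\frac{\sqrt M\,H}{\sqrt{3072}}\ge\frac D{240K}. \tag{18}$$

By averaging, there is a fixed choice of the $e_\pi$ for which this holds with probability at least $9/10$ over the random choices of the algorithm.

**Choice of the parameters.** Let $\varepsilon\le10^{-3}$ and $K=\lfloor1/(500\varepsilon)\rfloor$, so that (18) exceeds $2\varepsilon D$.

For gradient queries, let $T\ge1/\varepsilon$. Take $M=1$, $m=\lfloor\sqrt{T/(144K)}\rfloor\ge1$, and

$$J(v)=\min_w\ \varphi(w)+\tfrac12\|w-v\|^2 .$$

By (F3), gradient descent on $J$ with $\lambda=1$ is the chain with unit steps, and a gradient query to $J$ is answered by a solver query to $\varphi$ with $s=1$. As $T\ge9B$, the point $w_T$ satisfies (16), and $\|w_T\|\le2D$. The allowed number of queries $Km/16$ is of order $\sqrt{T/\varepsilon}$.

For solver queries, let $t\ge4$. Take $m=1$, $M=\lfloor\log_4t\rfloor$ and $J(w)=\varphi(Dw)/(5B)$. The flow of $J$ at time $t$ is $1/D$ times the flow of $\varphi$ at time $D^2t/(5B)\ge9M4^{M-1}B$. The allowed number of queries $MK/16$ is of order $\varepsilon^{-1}\log t$. We have proved our last theorem.

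**Theorem 5** *There is a constant $c>0$ such that the following holds for $0<\varepsilon\le10^{-3}$ and for every randomized algorithm.*

*(a) Suppose that $T\ge1/\varepsilon$ and that the algorithm makes at most $c\sqrt{T/\varep}$ gradient queries. Then there is a convex cost with a 1-Lipschitz gradient, in dimension polynomial in $T$, on which the output is farther than $\varepsilon\|w_T\|$ from $w_T$ with probability at least $9/10$. Here $w_T$ is the $T$-th iterate of gradient descent from $0$ with $\lambda=1$.*

*(b) Suppose that $t\ge4$ and that the algorithm makes at most $c\,\varepsilon^{-1}\log t$ solver queries. Then there is a convex cost $J\ge0$, with $J(0)\le1$ and with a zero in the unit ball, on which the output is farther than $\varepsilon$ from the gradient flow $w(t)$ with probability at least $9/10$.*

With Theorem 4, part (a) shows that the worst case cost of reproducing $T\ge1/\varepsilon$ steps of gradient descent is $\Theta(\sqrt{T/\varepsilon})$ gradients, with no logarithmic gap. It also shows that the order $1/r$ in Theorem 4 cannot be improved. For the costs in part (b), inequality (10) and (F2) show that Algorithm 1 succeeds with $O(\varepsilon^{-1}\log(t/\varepsilon))$ solver queries. It is thus optimal among all algorithms when $t\ge1/\varepsilon$. Note that Theorem 5 is about the whole class of convex costs. Only Theorem 3 is specific to the margin cost, and we prove no lower bound specific to the Cross-Entropy criterion.

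## 8. Conclusion

We have measured how far early stopping is from weight decay and from momentum, for convex costs. On separable data and with a small learning rate, the Margin Perceptron is a chain of SVMs up to a relative error $\varepsilon$. The worst case length of this chain is of order $\varepsilon^{-1}\log L$ for $L\ge\varepsilon^{-2}$, whatever the margin. For smooth convex costs, a one-line momentum rule reproduces $T\ge1/\varepsilon$ steps of gradient descent with $O(\sqrt{T/\varepsilon})$ gradients, and no method based on gradient queries has a better order in high dimension. The solution found by early stopping can therefore be approximated far faster than gradient descent reaches it.

All our arguments use convexity. They cover kernel machines and the output layer of a Multi-Layer Perceptron, but not the training of its hidden layer. It remains open under which conditions a chain of the local SVMs described by Collobert and Bengio (2004) can follow that training.

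## References

Adly, S., & Attouch, H. (2024). Complexity analysis based on tuning the viscosity parameter of the Su-Boyd-Candès inertial gradient dynamics. *Set-Valued and Variational Analysis*, 32.

Ali, A., Kolter, J. Z., & Tibshirani, R. J. (2019). A continuous-time view of early stopping for least squares. *AISTATS*.

Attia, A., & Koren, T. (2021). Algorithmic instabilities of accelerated gradient descent. *Advances in Neural Information Processing Systems*.

Bauschke, H. H., & Combettes, P. L. (2010). The Baillon-Haddad theorem revisited. *Journal of Convex Analysis*, 17.

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Chambolle, A., & Dossal, C. (2015). On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166.

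Chatziafratis, V., Roughgarden, T., & Wang, J. R. (2019). On the computational power of online gradient descent. *Conference on Learning Theory*.

Collobert, R., & Bengio, S. (2004). Links between Perceptrons, MLPs and SVMs. *International Conference on Machine Learning*.

Güler, O. (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29.

Guzmán, C., & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31.

Hanke, M., & Groetsch, C. W. (1998). Nonstationary iterated Tikhonov regularization. *Journal of Optimization Theory and Applications*, 98.

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93.

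Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27.

Nochetto, R. H., Savaré, G., & Verdi, C. (2000). A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 53.

Rulla, J. (1996). Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM Journal on Numerical Analysis*, 33.

Sachdeva, S., & Vishnoi, N. K. (2014). Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., & Srebro, N. (2018). The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19.

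Su, W., Boyd, S., & Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research*, 17.

Suggala, A., Prasad, A., & Ravikumar, P. (2018). Connecting optimization and regularization paths. *Advances in Neural Information Processing Systems*.

Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*.

Wu, J., Bartlett, P. L., Telgarsky, M., & Yu, B. (2025). Benefits of early stopping in gradient descent for overparameterized logistic regression. *International Conference on Machine Learning*.
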